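# Minimax Recovery of Conditional Functional Graphs With a Bounded Precision Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional functional graphical model of Lee et al. (2023) lets the graph of $p$ Gaussian random functions depend on an external variable. Unless sparsity is added, its recovery guarantee from $n$ subjects needs $p=o(n^{1/2})$. We determine how far this can be improved under the same assumptions, taken with uniform constants and a uniformly bounded conditional precision operator. Suppose every edge has strength at least a small number $\rho$, and the Karhunen–Loève tails decay with exponent $\gamma$. We show that all degrees are then $O(\rho^{-2-2/(1+\gamma)})$, and we construct a model with a clique of that size. Covariance accuracy of order $\delta_\rho=\rho^{6+4/(1+\gamma)}$ determines the graph, and this order is sharp for $p\ge\rho^{-6}$. Under a kernel source condition of order $\beta$, a semidefinite program recovers the graph from $O(\delta_\rho^{-2-1/\beta}\log p)$ subjects. For the Gaussian kernel on an interval and $p\ge\rho^{-7}$, this is optimal up to a constant in the worst case over the law of the external variable. For a uniform design on $[0,1]^q$ and Hölder smoothness $s\le1$, the minimax sample size is of order $\rho^{-2}\delta_\rho^{-q/s}\log p$ when $\log p\ge\rho^{-28}$.

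**Keywords:** Conditional precision operator; Graphical model; Hadamard matrix; Karhunen–Loève expansion; Minimax lower bound; Reproducing kernel Hilbert space

## 1. Introduction

Networks of random functions, such as those inferred from brain recordings, often differ between subjects according to age or a test score. Lee et al. (2023) modeled this by attaching a graph to each value $y$ of an external variable. The edges are the nonzero blocks of a conditional precision operator (CPO). Their Theorem 6 recovers the graph when the weakest edge exceeds the estimation error. That error grows with the number $p$ of functions, and even for edges of constant strength the theorem needs $p=o(n^{1/2})$. They attribute the polynomial restriction to the absence of a sparsity condition, and report that adding one permits exponential growth.

In this article, we ask how many subjects are needed when no such condition is added. We make one requirement explicit, namely that the norm of the CPO stays bounded as $p$ grows. The smoothness and edge-strength assumptions then force the graph to be sparse. Finding the exact amount of sparsity that they force leads to matching upper and lower bounds.

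Two bodies of work are closest to ours. The first concerns Gaussian random variables. Wang, Wainwright, and Ramchandran (2010) and Misra, Vuffray, and Lokhov (2020) studied the sample size for graphs of a given degree. For scalar nodes, a bounded precision matrix with edge strength $\rho$ has degree $O(\rho^{-2})$, because its rows have bounded length; see Kelner et al. (2020) for a bound of this kind. The argument fails for functions, since different edges can use different directions of the same node.

The second concerns random functions. Qiao, Guo, and James (2019), Zhao et al. (2024), and Waghmare, Masak, and Panaretos (2025) recover sparse unconditional graphs in high dimensions. Li, Yan, and Zhang (2026) obtain minimax rates for estimating interaction operators. They use a known reference covariance, assume bounded degree and irrepresentability when $p$ grows, and have no external variable. With an external variable, Mapelli et al. (2026) propose neighborhood selection, and Zhang et al. (2026) prove selection consistency for Cox processes at a fixed truncation level. We know of no matching bounds for exact recovery in the model of Lee et al. (2023).

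Our contributions concern structure, estimation, and optimality. For structure, we find the orders of the largest degree and of the covariance accuracy needed to identify the graph. The main step is an example in which auxiliary nodes create a very large clique of strong edges, and the clique hides one further edge. For estimation, we give a convex procedure that needs only this accuracy. It requires neither irrepresentability nor an upper bound on the correlation operator. For optimality, we prove two minimax theorems, one over the class of Lee et al. (2023) and one for a uniform design.

Section 2 states the model, and Section 3 gives the structural results. Section 4 defines the estimators, and Section 5 gives the sample size bounds. All proofs are in the Appendix.

## 2. Model

Let $X=(X_1,\ldots,X_p)$ take values in $\Omega_X=\Omega_1\times\cdots\times\Omega_p$, where $p\ge3$ and each $\Omega_i$ is a separable, infinite-dimensional real Hilbert space. We observe $n$ independent copies $(X^r,Y^r)$ of $(X,Y)$, where $Y\in\Omega_Y$.

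Write $V^t$, $C^t$, and $P^t=(C^t)^{-1}$ for the covariance, correlation, and precision operators of $X$ given $Y=t$. Thus $C^t_{ii}=I$ and $V^t_{ij}=(V^t_{ii})^{1/2}C^t_{ij}(V^t_{jj})^{1/2}$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$. Fix $M_0,c_1,\ldots,c_4>0$, $\Lambda>1$, and $\gamma\ge0$. The following are required for all $t\in\Omega_Y$ and all nodes.

**Assumption 1.** Given $Y=t$, $X$ is centered Gaussian, $V^t$ is injective, and $\operatorname{tr}V^t_{ii}\le M_0$.

**Assumption 2.** For $i\ne j$, $V^t_{ij}=V^t_{ii}R^t_{ij}V^t_{jj}$ with $\|R^t_{ij}\|_{\rm HS}\le c_1$.

**Assumption 3.** Let $\eta_i^1,\eta_i^2,\ldots$ be the eigenfunctions of $E(X_i\otimes X_i)$, ordered by decreasing eigenvalue. Then $\sum_{a>d}\langle\eta_i^a,V^t_{ii}\eta_i^a\rangle\le c_2d^{-\gamma}$ for all $d\ge1$.

**Assumption 4.** $\|P^t\|\le\Lambda$. Also, $\|C^t_{ij}-C^t_{iO}(C^t_{OO})^{-1}C^t_{Oj}\|_{\rm HS}\le c_3$ for $i\ne j$, where $O$ is the set of the remaining nodes.

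Let $\kappa$ be a bounded kernel on $\Omega_Y$ with a separable reproducing kernel Hilbert space $\mathcal H_Y$. Put $\kappa_t=\kappa(\cdot,t)$, $M_Y=\sup_t\kappa(t,t)$, and $T=E(\kappa_Y\otimes\kappa_Y)$. Fix $\beta\in(0,1)$.

**Assumption 5.** $\mathcal H_Y$ is dense in the $L_2$ space of $Y$. For all $i,j$ and every Hilbert–Schmidt operator $B$, the function $t\mapsto\langle V^t_{ij},B\rangle_{\rm HS}$ equals $T^\beta g$ for some $g$ with $\|g\|_{\mathcal H_Y}\le c_4\|B\|_{\rm HS}$.

Apart from the bound $\Lambda$, these restate Assumptions 1–8 of Lee et al. (2023) with uniform constants. In particular, Assumption 2 is their condition (5) in operator form. The second half of Assumption 4 is not used in our upper bounds, but our examples satisfy it.

Some bound on $\|P^t\|$ is also needed in their analysis. Suppose the leading scores of the $p$ functions have common correlation $-1/p$, and all other scores are independent. The graph is complete and every edge has strength $p/(p+1)$. Yet the off-diagonal entries of $(C^t+\epsilon I)^{-1}$ are at most $1/(p\epsilon)$, so the ridge bias is not $O(\epsilon)$ uniformly in $p$.

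We also consider the following alternative to Assumption 5, with $q\ge1$ and $0<s\le1$.

**Assumption 5′.** $Y$ is uniform on $\Omega_Y=[0,1]^q$, and $\|V^t_{ij}-V^{t'}_{ij}\|_{\rm HS}\le c_4|t-t'|_\infty^s$ for all $i,j,t,t'$.

Fix the target value $y\in\Omega_Y$. By Theorem 1 of Lee et al. (2023), the conditional independence graph at $y$ is $\mathrm E^y=\{(i,j):i\ne j,\ P^y_{ij}\ne0\}$.

**Definition 1.** For $0<\rho\le1$, let $\mathcal M(p,\rho)$ be the class of models that satisfy Assumptions 1–4 and
$$\|P^y_{ij}\|_{\rm HS}\ge\rho\quad\text{for all }(i,j)\in\mathrm E^y.\tag{1}$$
Let $\mathcal M_\kappa(p,\rho)$ and $\mathcal M_s(p,\rho)$ be the subclasses that satisfy Assumptions 5 and 5′, respectively.

The letters $c$ and $K$ denote small and large positive constants that may change between occurrences. They depend only on the constants in the assumptions, the kernel, and $\Omega_Y$. They never depend on $n$, $p$, or $\rho$. We write $a\asymp b$ for $cb\le a\le Kb$, and set
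$$k_\rho=\rho^{-2-2/(1+\gamma)},\qquad \delta_\rho=(\rho/k_\rho)^2=\rho^{6+4/(1+\gamma)}.$$

## 3. Linear Operators

In this section, we first bound the number of nonzero blocks in a row of the CPO. We then find how accurately the covariance operator must be known to locate them.

### 3.1. Degree of the Conditional Graph

A bounded CPO does not by itself limit the degree. Given any graph, assign to each edge its own pair of scores with correlation $1/2$. Then $\|P^y\|\le2$ and every edge has strength $2/3$. Assumption 2 is what excludes this.

**Theorem 1.** (i) For every model in $\mathcal M(p,\rho)$, all degrees in $\mathrm E^y$ are at most $Kk_\rho$.

(ii) If $\rho\le c$ and $p\ge\rho^{-6}$, then for some model in $\mathcal M(p,\rho)$ the graph $\mathrm E^y$ contains a clique with at least $ck_\rho$ nodes.

Part (ii) must overcome the following difficulty. A node of degree $k_\rho$ has to spread its edges over many scores, most of which have small variance. Assumption 2 prevents two such scores from being strongly correlated. Our example leaves them independent and gives them common children of large variance, so that the edges arise by moralization (Lauritzen 1996). Hadamard matrices make these edges equally strong.

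### 3.2. Relation With the Conditional Covariance Operator

Let $\delta^*(p,\rho)$ be the infimum of $\max_{i,j}\|V^y_{ij}-\widetilde V^y_{ij}\|_{\rm HS}$ over pairs of models in $\mathcal M(p,\rho)$ whose graphs at $y$ differ.

**Theorem 2.** (i) $\delta^*(p,\rho)\ge c\delta_\rho$ for all $p$.

(ii) $\delta^*(p,\rho)\le K\delta_\rho$ if $\rho\le c$ and $p\ge\rho^{-6}$.

For the eigenvalue decay of Brownian motion, $\gamma=1$, the degree and the accuracy have orders $\rho^{-3}$ and $\rho^8$. With only a trace bound, $\gamma=0$, they have orders $\rho^{-4}$ and $\rho^{10}$.

## 4. Estimation

### 4.1. Operator-Level Estimation

We begin with the kernel ridge estimator of Lee et al. (2023), without Karhunen–Loève truncation. With $\mathcal K=[\kappa(Y^r,Y^{r'})]_{r,r'}$, let
$$\widehat V_{ij}=\sum_{r=1}^n\ell_r\,X_i^r\otimes X_j^r,\qquad \ell=(\mathcal K+n\epsilon I)^{-1}[\kappa(Y^r,y)]_{r=1}^n.\tag{2}$$

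Let $\widehat V_{ii}^+$ be the positive part of $\widehat V_{ii}$. The map $\widehat L_{ij}:B\mapsto\widehat V^+_{ii}B\widehat V^+_{jj}$ is a nonnegative operator on the space of Hilbert–Schmidt operators. For a tolerance $\delta\in(0,1]$, define
$$\widehat C_{ii}=I,\qquad \widehat C_{ij}=(\widehat L_{ij}+\delta I)^{-1/2}\,\widehat V_{ij}\quad(i\ne j).\tag{3}$$
The ridge is added to the product of two marginal eigenvalues. This gives an error of order $\delta^{1/2}$ from a covariance error $\delta$. With separate ridges, Theorem 5 of Lee et al. (2023) gives $\delta^{1/4}$.

We estimate the CPO one column at a time. Let $\iota_j:\Omega_j\to\Omega_X$ be the inclusion, and let $K_0=1+4c_1(M_0+1)$. Over bounded operators $A:\Omega_j\to\Omega_X$ and weights $w\in[0,\infty)^p$ with $w_j\ge1$, minimize $|w|=\sum_lw_l$ subject to
$$AA^*\preceq\operatorname{diag}(w_1I,\ldots,w_pI),\qquad \max_l\|[\widehat CA-\iota_j]_l\|^2_{\rm HS}\le K_0^2\,\delta\,|w|.\tag{4}$$
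Let $\widehat P_{ij}$ be block $i$ of a minimizing $A$. For $i<j$, include the edge $(i,j)$ in $\widehat{\mathrm E}^y$ when $\|\widehat P_{ij}\|_{\rm HS}>\rho/2$.

Program (4) follows the constrained inversion of Cai, Liu, and Luo (2011). Its tolerance scales with the objective, as in Rosenbaum and Tsybakov (2010). The operator inequality takes the place of their $\ell_1$ norm. With a sum of block norms, the usual analysis would give a factor of at least $c(\rho k_\rho)^2$ on our example, where the sharp factor is $k_\rho$.

### 4.2. Coordinate Representation

**Proposition 1.** With the input (2), program (4) attains its minimum. It reduces to a semidefinite program of size polynomial in $n$ and $p$, with $O(pn^2)$ real variables.

### 4.3. Algorithm for a Uniform Design

Under Assumption 5′ we use a second procedure. Like that of Misra, Vuffray, and Lokhov (2020), it compares candidate neighborhoods by exhaustive search.

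Fix a node $i$ and two sets $S,S'$ of other nodes. Put $U=\{i\}\cup S\cup S'$ and $B=S'\setminus S$. For a positive invertible operator $G$, let
$$\Phi_G(S'\mid S)=\|\Theta_{ii}^{-1/2}\Theta_{iB}\Theta_{BB}^{-1/2}\|^2_{\rm HS},\qquad\Theta=(G_{UU})^{-1},$$
with value zero if $B$ is empty. This is a sum of squared partial canonical correlations. Let $k=\lceil Kk_\rho\rceil$ be the bound of Theorem 1(i), and let $\xi=\rho^2/(4\Lambda^2)$.

1. Average $X^r\otimes X^r$ over the subjects with $c_4|Y^r-y|^s_\infty\le\delta$, and add $\delta I$. Call the result $\widehat W$.
2. Say that $S$ *beats* $S'$ if $\Phi_{\widehat W}(S'\mid S)+\xi|S|<\Phi_{\widehat W}(S\mid S')+\xi|S'|$.
3. Among the sets of size at most $k$, select as the neighborhood of $i$ the one that beats all others. If there is none, select the empty set. Join $i$ and $j$ if either selects the other.

## 5. Asymptotic Theory

We first bound the errors of the estimated operators. We then give the two minimax theorems, and finally treat partially observed functions.

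### 5.1. Concentration and Uniform Convergence

**Proposition 2.** Suppose Assumptions 1 and 5 hold, $n\ge K\log p$, and $\epsilon=(\log p/n)^{1/(2\beta+1)}$. With probability at least $1-1/p$,
$$\max_{i,j}\|\widehat V_{ij}-V^y_{ij}\|_{\rm HS}\le K(\log p/n)^{\beta/(2\beta+1)}.$$

This bound uses standard kernel regression arguments. The next result is deterministic.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, $\|P^y\|\le\Lambda$, and all degrees in $\mathrm E^y$ are at most $k$. Let $\widehat V$ be any self-adjoint input with $\max_{i,j}\|\widehat V_{ij}-V^y_{ij}\|_{\rm HS}\le\delta\le1$. Then (3) and any minimizers of (4) satisfy
$$\max_{i,j}\|\widehat C_{ij}-C^y_{ij}\|_{\rm HS}\le K_0\delta^{1/2},\qquad \max_{i,j}\|\widehat P_{ij}-P^y_{ij}\|_{\rm HS}\le2K_0\Lambda^2(k+1)\delta^{1/2}.$$

### 5.2. Graph Consistency and Minimax Lower Bounds

**Theorem 4.** (i) Take $\epsilon$ as in Proposition 2 and $\delta=c\delta_\rho$. For any bounded kernel, if
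$$n\ge K\,\delta_\rho^{-2-1/\beta}\log p,$$
then $\Pr(\widehat{\mathrm E}^y=\mathrm E^y)\ge1-1/p$ for every model in $\mathcal M_\kappa(p,\rho)$.

(ii) Let $\Omega_Y$ be a compact interval of positive length, and let $\kappa(t,t')=\exp\{-\omega(t-t')^2\}$ with $\omega>0$. Suppose $\rho\le c$, $p\ge\rho^{-7}$, and
$$n\le c\,\delta_\rho^{-2-1/\beta}\log p.$$
Then every estimator of $\mathrm E^y$ errs with probability at least $1/2$ on some model in $\mathcal M_\kappa(p,\rho)$.

Three remarks are in order. First, for fixed $\rho$, part (i) allows $p=e^{c'n}$ for some $c'=c'(\rho)>0$, and it needs no eigenvalue gaps. Second, in the setting of part (ii), the smallest recoverable edge strength has order
$$(\log p/n)^{\beta(1+\gamma)/\{(2\beta+1)(10+6\gamma)\}}.$$
Third, the assumptions of Lee et al. (2023) leave the law of $Y$ free, and part (ii) uses this freedom. Its design has seven support points, of which two, including $y$, are rare. The next theorem shows that $\delta_\rho$ also governs the problem for a uniform design.

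**Theorem 5.** (i) For a suitable $\delta\asymp\delta_\rho$, the algorithm of Section 4.3 recovers $\mathrm E^y$ with probability at least $1-1/p$ for every model in $\mathcal M_s(p,\rho)$, provided that
$$n\ge K\rho^{-2}\delta_\rho^{-q/s}(\log p+\rho^{-28}).$$

(ii) Suppose $\rho\le c$, $p\ge\rho^{-7}$, and $n\le c\rho^{-2}\delta_\rho^{-q/s}\log p$. Then every estimator errs with probability at least $1/2$ on some model in $\mathcal M_s(p,\rho)$.

The two bounds match when $\log p\ge\rho^{-28}$, so they identify the order of the coefficient of $\log p$. One needs about $\rho^{-2}\log p$ subjects within distance $\delta_\rho^{1/s}$ of $y$. We do not claim that the additive term $\rho^{-28}$ is sharp.

### 5.3. Partially Observed Random Functions

Theorem 7 of Lee et al. (2023) uses reconstructed functions $\widetilde X^r$. Their condition (17) includes
$$\max_{i,j}\Big\|n^{-1}\sum_r\kappa_{Y^r}\otimes\widetilde X^r_i\otimes\widetilde X^r_j-E(\kappa_Y\otimes X_i\otimes X_j)\Big\|_{\rm HS}=O_P(r_n),\tag{5}$$
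where $r_n=n^{-(1-a)/2}\log p$ and $0\le a<1$. The factor $p$ can be removed from that theorem as well.

**Corollary 1.** Consider models in $\mathcal M_\kappa(p,\rho)$ that satisfy (5), with $r_n^{\beta/(1+\beta)}=o(\delta_\rho)$. Apply (2)–(4) to the reconstructions, with $\epsilon=r_n^{1/(1+\beta)}$ and $\delta=c\delta_\rho$. Then $\Pr(\widehat{\mathrm E}^y=\mathrm E^y)\to1$.

We make no optimality claim for Corollary 1.

## Appendix: Proofs

We drop the superscript $y$. We use the following standard inequalities (see Bhatia 1997). For nonnegative operators, $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$, and $\|A^uB^u\|\le\|AB\|^u$ for $0\le u\le1$ (Cordes). The ordered singular values of $A$ and $B$ differ in $\ell_2$ by at most $\|A-B\|_{\rm HS}$ (Mirsky).

### A.1. Proof of Theorem 1(i)

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $V_{ii}$. The leading eigenfunctions maximize the captured trace. Assumption 3 therefore gives $\sum_{a>d}\lambda_a\le c_2d^{-\gamma}$, and hence $\lambda_{2d}\le c_2d^{-1-\gamma}$.

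Let $N$ be the neighborhood of $i$, with $k=|N|\ge1$. Since $(PC)_{iN}=0$,
$$P_{iN}=-P_{ii}C_{iN}C_{NN}^{-1}.$$
Both $P_{ii}$ and $C_{NN}^{-1}$ have norm at most $\Lambda$.

Let $\Pi$ project onto the first $2d$ eigenfunctions of $V_{ii}$. Since $C_{ij}=V_{ii}^{1/2}R_{ij}V_{jj}^{1/2}$, we have $\|(I-\Pi)C_{iN}\|_{\rm HS}^2\le k\lambda_{2d}c_1^2M_0$. Let $Q$ project onto the range of $P_{ii}\Pi$, which has dimension at most $2d$. Then
$$k\rho^2\le\|QP_{iN}\|^2_{\rm HS}+\|(I-Q)P_{iN}\|^2_{\rm HS}\le2d\Lambda^2+k\Lambda^4c_1^2c_2M_0\,d^{-1-\gamma}.$$
Choose the smallest $d\ge1$ that makes the last term at most $k\rho^2/2$. Then $d\le K\rho^{-2/(1+\gamma)}$ and $k\le4d\Lambda^2\rho^{-2}$. ∎

### A.2. Proofs of Proposition 1, Theorem 3, and Theorem 2(i)

**Proposition 1.** Let $\Pi_l$ project onto the span of $X_l^1,\ldots,X_l^n$, and let $\Pi=\operatorname{diag}(\Pi_l)$. The operator $\widehat C$ commutes with $\Pi$ and is the identity on its kernel. Given a feasible $(A,w)$, set $A'=\Pi A\Pi_j+\iota_j(I-\Pi_j)$. Since $w_j\ge1$,
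$$A'A'^*=\Pi A\Pi_jA^*\Pi+\iota_j(I-\Pi_j)\iota_j^*\preceq\operatorname{diag}(w_lI).$$
Also $\widehat CA'-\iota_j=\Pi(\widehat CA-\iota_j)\Pi_j$, so $(A',w)$ is feasible.

It therefore suffices to optimize over $w$ and the matrix $\Pi A\Pi_j$, which has at most $pn^2$ entries. By Schur complements, both constraints are linear matrix inequalities. The choice $A=\iota_j$ is feasible for large $w$, and the sublevel sets of the reduced program are compact. ∎

**Theorem 3.** Fix $i\ne j$. Let $L$ be the map $B\mapsto V_{ii}BV_{jj}$, and write $R=R_{ij}$ and $\widetilde L=\widehat L_{ij}+\delta I$. Then $V_{ij}=LR$ and $C_{ij}=L^{1/2}R$.

Taking the positive part is a Hilbert–Schmidt projection onto a convex set, so $\|\widehat V^+_{ii}-V_{ii}\|\le\delta$. Hence $\|\widetilde L-L\|\le(2M_0+2)\delta$. Now
$$\widehat C_{ij}-C_{ij}=\widetilde L^{-1/2}\{\widehat V_{ij}-V_{ij}+(L-\widetilde L)R\}+(\widetilde L^{1/2}-L^{1/2})R.$$
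Its norm is at most $\delta^{1/2}\{1+c_1(2M_0+2)+c_1(2M_0+2)^{1/2}\}\le K_0\delta^{1/2}$. This is the first claim.

If $AA^*\preceq\operatorname{diag}(w_lI)$, it follows that
$$\|[(\widehat C-C)A]_l\|_{\rm HS}^2\le\sum_{l'}w_{l'}\|\widehat C_{ll'}-C_{ll'}\|^2_{\rm HS}\le K_0^2\delta|w|.\tag{6}$$
Take $A=P\iota_j$, with $w_l=\Lambda^2$ at $j$ and its neighbors and $w_l=0$ elsewhere. This pair is feasible by (6). A minimizer $(\widehat A,\widehat w)$ thus has $|\widehat w|\le\Lambda^2(k+1)$.

By (4) and (6), every block of $C\widehat A-\iota_j$ has Hilbert–Schmidt norm at most $2K_0\Lambda\{(k+1)\delta\}^{1/2}$. Finally,
$$\widehat P_{ij}-P_{ij}=P_{i\cdot}(C\widehat A-\iota_j).$$
The row $P_{i\cdot}$ has norm at most $\Lambda$ and at most $k+1$ nonzero blocks. This gives the second claim. ∎

**Theorem 2(i).** Suppose the blocks of $V$ and $\widetilde V$ differ by at most $\delta\le1$. Apply the first claim of Theorem 3 to both models, with the same input $\widehat V=V$. The blocks of $C$ and $\widetilde C$ then differ by at most $2K_0\delta^{1/2}$.

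Since $P_{ij}-\widetilde P_{ij}=P_{i\cdot}(\widetilde C-C)\widetilde P_{\cdot j}$, Theorem 1(i) gives $\|P_{ij}-\widetilde P_{ij}\|_{\rm HS}\le Kk_\rho\delta^{1/2}$. If $\delta\le c\delta_\rho$, this is less than $\rho$, and the graphs agree. ∎

### A.3. Proofs of Proposition 2, Theorem 4(i), and Corollary 1

Let $\widehat T=n^{-1}\sum_r\kappa_{Y^r}\otimes\kappa_{Y^r}$. We use two published results.

(a) Suppose independent centered elements $Z_r$ of a Hilbert space satisfy $\sum_rE\|Z_r\|^m\le m!\,vH^{m-2}/2$ for all $m\ge2$. Then $\Pr(\|\sum_rZ_r\|\ge x)\le2\exp\{-x^2/(2v+2Hx)\}$ (Pinelis 1994, Theorem 3.3).

(b) If $9M_Yn^{-1}\log(n/u)\le\epsilon\le\|T\|$, then $\|(\widehat T+\epsilon I)^{-1/2}(T+\epsilon I)^{1/2}\|\le\sqrt2$ with probability at least $1-u$ (Rudi, Canas, and Rosasco 2013, Lemma 3.6). For $\epsilon>\|T\|$ this bound is trivial.

**Proposition 2.** We have $\ell_r=n^{-1}\langle\kappa_{Y^r},(\widehat T+\epsilon I)^{-1}\kappa_y\rangle$. Hence $\max_r|\ell_r|$ and $\sum_r\ell_r^2$ are both at most $M_Y/(n\epsilon)$.

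Condition on the $Y^r$. Gaussianity gives $E\|X_i^r\|^{2m}\le m!(2M_0)^m$. So (a) applies to $Z_r=\ell_r(X_i^r\otimes X_j^r-V_{ij}^{Y^r})$ with $v,H\le K/(n\epsilon)$. Note that $\log p/(n\epsilon)=\epsilon^{2\beta}\le1$. By a union bound, $\|\sum_rZ_r\|_{\rm HS}\le K\epsilon^\beta$ for all $i,j$, except with probability $1/(2p)$.

For the bias, let $\|B\|_{\rm HS}=1$ and $f(t)=\langle V^t_{ij},B\rangle_{\rm HS}$, so that $f=T^\beta g$. Then
$$\Big|\sum_r\ell_rf(Y^r)-f(y)\Big|=\epsilon|\langle\kappa_y,(\widehat T+\epsilon I)^{-1}T^\beta g\rangle|\le K\epsilon^\beta\|(\widehat T+\epsilon I)^{-\beta}(T+\epsilon I)^\beta\|.\tag{7}$$
The last norm does not depend on $i$, $j$, or $B$. We bound it by a constant, except with probability $1/(2p)$.

If $\beta\le1/2$, use (b) with $u=1/(2p)$, and then the Cordes inequality. To check the condition of (b), put $x=n/\log p\ge K$. Then $n\epsilon=x^{2\beta/(2\beta+1)}\log p$, while $\log(2np)\le(3+\log x)\log p$.

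For any $\beta\le1$, the Cordes inequality also bounds the norm by $(1+\|\widehat T-T\|/\epsilon)^\beta$. If $\beta>1/2$, then (a) gives $\|\widehat T-T\|\le K(\log p/n)^{1/2}\le K\epsilon$. ∎

**Theorem 4(i).** By Proposition 2, the covariance error is at most $\delta=c\delta_\rho$. By Theorems 1(i) and 3, the error in every block of the CPO is then less than $\rho/2$. ∎

**Corollary 1.** Let $F$ be the difference inside the norm in (5), viewed as a map from Hilbert–Schmidt operators to $\mathcal H_Y$. With $B$ and $f$ as above,
$$\langle\widehat V_{ij}-V_{ij},B\rangle_{\rm HS}=\langle\kappa_y,(\widehat T+\epsilon I)^{-1}\{FB+(T-\widehat T)f-\epsilon f\}\rangle.$$
Here $\|T-\widehat T\|=O_P(n^{-1/2})$ and $n^{-1/2}\le r_n\le\epsilon$. By (7), the maximal block error is $O_P(r_n/\epsilon+\epsilon^\beta)=o_P(\delta_\rho)$. Conclude as for Theorem 4(i). ∎

### A.4. The Example, and Proofs of Theorems 1(ii) and 2(ii)

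The example uses two constants $\sigma,\theta\in(0,1/4]$. We write $K_*$ for constants that do not depend on $\sigma$, $\theta$, $\rho$, or $p$. We choose $\sigma$ small, then $\theta$ small, and then require $\rho$ to be small.

**Layers.** Each $X_i$ is a sum of scalar scores times the vectors of an orthonormal basis. The scores are partitioned into independent centered Gaussian vectors, called *layers*. Each layer contains at most one score from any node.

Every $V_{ii}$ is then diagonal, and $C$ and $P$ are direct sums over layers. For $i\ne j$, the blocks $P_{ij}$ and $R_{ij}$ and the Schur complement in Assumption 4 have one entry for each layer that meets both nodes. Different layers occupy different entries, so they cannot cancel. The entry of $R_{ij}$ is the covariance divided by the product of the two variances.

**Nodes.** Let $b$ be the largest power of $4$ with $b\le\theta^4\rho^{-2}$. Put
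$$d=\lfloor b^{1/(1+\gamma)}\rfloor,\qquad m=b(d-1)/4,\qquad \tau_1=\rho/\theta^5,\qquad \mu=\tau_1/m.$$
For small $\rho$ we have $m\asymp k_\rho$, $\mu^2\asymp\delta_\rho$, $m\tau_1\ge1$, and $\tau_1$ as small as we wish.

A *cluster* has $d$ groups of $b$ main nodes, and $b$ auxiliary nodes for each pair of groups. It has at most $b^3\le\rho^{-6}$ nodes. Call two nodes of the first group $1$ and $2$. Split the nodes of the other groups into sets $S_1,\ldots,S_4$ of size $m$.

**Hadamard matrices.** Let
$$H=\tfrac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes2},\qquad H'=\operatorname{diag}(1,1,1,-1)H.$$
Then $H^\top H'=I-2h_4h_4^\top$, where $h_4^\top$ is the last row of $H$. Let $H_1$ and $H_2$ be the $b\times b$ tensor powers of $H$ and $H'$, and let $H_3=H_1^\top H_2$. All three are orthogonal with entries $\pm b^{-1/2}$. Moreover, $H_3$ is symmetric with constant diagonal $b^{-1/2}$. This is a standard construction of mutually unbiased bases.

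**The four kinds of layer.**

(A) For each pair of groups, take independent $x,x',x''\sim N(0,I_b)$ and set
$$z=\theta(H_1x+H_2x')+(1-2\theta^2)^{1/2}x''.$$
Give the scores $(\sigma/b)^{1/2}x$ and $(\sigma/b)^{1/2}x'$ to the two groups, and $\sigma^{1/2}z$ to their auxiliary nodes.

(B) Give each group except the first a layer with variances $\sigma$ and correlation matrix $(I+\theta H_3)/(1+\theta b^{-1/2})$.

(C) Place one layer on $\{1,2\}\cup S_1\cup\cdots\cup S_4$. Its variances are $\sigma\mu$ on $S_2\cup S_3$ and $\sigma$ elsewhere. Let $u_0,u_5$ be the coordinate vectors of nodes $1,2$, and let $u_a=m^{-1/2}\mathbf 1_{S_a}$ for $1\le a\le4$. For $|\tau|\le1$, its correlation matrix is
$$\Gamma_\tau=I+\theta\sum_{a\in\{0,1,3,4\}}(u_au_{a+1}^\top+u_{a+1}u_a^\top)+\theta\tau(u_2u_3^\top+u_3u_2^\top).$$
Write $\Sigma_\tau$ for its covariance matrix.

(D) Give every node, inside or outside a cluster, further independent scores with variances $\sigma b^{-1}2^{-a}$, $a\ge1$.

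**Assumptions 1 and 3.** A node has at most two scores of variance up to $\sigma$, at most $d-1$ further scores of variance $\sigma/b$, and the scores (D). Its total variance is at most $3\sigma$.

Remove its $e$ largest scores. For $2\le e\le2d+2$, the remaining variance is at most $\sigma d/b\le\sigma d^{-\gamma}$. For larger $e$, it is at most $\sigma2^{-e/2}$. It is therefore at most $K_*\sigma e^{-\gamma}$ for every $e\ge1$.

**Assumption 2.** The entries of $R$ have absolute value at most $\theta/\sigma$ in (A) and (B). In (C), the nonzero absolute values are
$$\frac{\theta}{\sigma m^{1/2}},\qquad\frac{\theta}{\sigma m\mu^{1/2}}=\frac{\theta}{\sigma(m\tau_1)^{1/2}},\qquad\frac{\theta|\tau|}{\sigma m\mu}=\frac{\theta|\tau|}{\sigma\tau_1}.$$
Two nodes share at most two layers. Thus $\|R_{ij}\|_{\rm HS}\le K_*\theta/\sigma$ whenever $|\tau|\le K_*\tau_1$.

**Assumption 4.** Every layer's correlation matrix is within $2\theta$ of $I$ in operator norm. Hence $V$ is injective and $\|P\|\le(1-2\theta)^{-1}$.

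Suppose a correlation matrix is at least $(1-\chi)I$. Any $2\times2$ Schur complement, minus $(1-\chi)I$, is then nonnegative with diagonal entries at most $\chi$. Its off-diagonal entry is therefore at most $\chi$ in absolute value. So the second quantity in Assumption 4 is at most $K_*\theta$.

Our order of choosing the constants now gives Assumptions 1–4.

**Edges.** In (A), the inverse correlation matrix has quadratic form
$$|x|^2+|x'|^2+|z-\theta H_1x-\theta H_2x'|^2/(1-2\theta^2).$$
Its blocks within $x$, within $x'$, and within $z$ are diagonal. Its $(x,x')$ block is $\theta^2H_3/(1-2\theta^2)$. Every entry between two of the three vectors has absolute value at least $\theta^2b^{-1/2}\ge\rho$.

In (B), the inverse is $(1+\theta b^{-1/2})(I-\theta H_3)/(1-\theta^2)$. Its off-diagonal entries also have absolute value at least $\rho$.

Consequently $S_1\cup\cdots\cup S_4$ is a clique. Every pair of nodes in layer (C), except $(1,2)$, is already an edge of strength at least $\rho$.

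On the span of $u_0,\ldots,u_5$, the matrix $\Gamma_\tau$ is tridiagonal, and it is the identity on the orthogonal complement. Its determinant lies in $(0,1]$ by Hadamard's inequality. By the cofactor formula,
$$u_0^\top\Gamma_\tau^{-1}u_5=-\theta^5\tau/\det\Gamma_\tau.$$
So $(1,2)$ is absent when $\tau=0$, and has strength at least $\rho$ when $\tau=\tau_1$. Both choices satisfy (1).

Take one cluster, and let $X$ be independent of $Y$. The clique has $4m\asymp k_\rho$ nodes, which proves Theorem 1(ii). Furthermore,
$$\Delta:=\Sigma_{\tau_1}-\Sigma_0=\sigma\theta\mu\tau_1(u_2u_3^\top+u_3u_2^\top)\tag{8}$$
has all its nonzero entries equal to $\sigma\theta\mu^2\asymp\delta_\rho$. This proves Theorem 2(ii). ∎

### A.5. Proofs of Theorems 4(ii) and 5(ii)

Use $J=\lfloor p\rho^6\rfloor\ge p^{1/7}/2$ disjoint clusters, independent given $Y$. We construct laws $Q_0,\ldots,Q_J$ with the same design. Under $Q_0$, all clusters have $\tau=0$. Under $Q_j$, only layer (C) of cluster $j$ changes, and it has $\tau=\tau_1$ at $y$. The graphs at $y$ are distinct.

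By Fano's inequality, used as in Wang, Wainwright, and Ramchandran (2010), the maximal error probability is at least
$$1-\frac{n\max_j\mathrm{KL}(Q_j,Q_0)+\log2}{\log J}.\tag{9}$$

For centered Gaussian vectors with covariances $\Sigma+D$ and $\Sigma$, the divergence is at most $\|\Sigma^{-1/2}D\Sigma^{-1/2}\|_{\rm HS}^2$ whenever this norm is at most $1/2$. By (8),
$$\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_{\rm HS}\le2\sigma\theta\mu\tau_1\max_{a=2,3}u_a^\top\Sigma^{-1}u_a.\tag{10}$$
For $\Sigma=\Sigma_0$ the maximum is at most $2/(\sigma\mu)$, so (10) is at most $4\theta\tau_1$.

**Theorem 5(ii).** Under $Q_j$, give cluster $j$ the parameter
$$\tau(t)=\tau_1(1-\mu^{-2}|t-y|_\infty^s)_+.$$
The marginal covariances do not depend on $t$, so Assumptions 1–4 hold by Section A.4. By (8), Assumption 5′ holds with constant $\sigma\theta\le c_4$.

The conditional laws differ only on a set of measure at most $(2\mu^{2/s})^q$. Hence $\mathrm{KL}(Q_j,Q_0)\le K\rho^2\delta_\rho^{q/s}$, and (9) gives the claim. ∎

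**Theorem 4(ii).** Let $|h|$ be one twelfth of the length of $\Omega_Y$. Choose its sign so that $t_a=y+ah\in\Omega_Y$ for $0\le a\le6$. Give $t_1$ the probability $\pi_1=\mu^{2/\beta}$, and give $t_0=y$ the probability $\pi_0=\pi_1\mu^4$. Divide the remaining mass equally among $t_2,\ldots,t_6$.

Put $v(t)=\exp\{2\omega h(t-y)\}$. Then $\kappa_{t_a}$ is a positive constant times $\kappa_yv^a$. Define the functions
$$g=\kappa_yv^2,\qquad\zeta=(v-1)^2,\qquad\phi=\frac1v\prod_{a=2}^6\frac{v-v(t_a)}{1-v(t_a)}.$$
The functions $g$, $1/g$, $\zeta$, and $|\phi|$ are at most $K_*$ on $\Omega_Y$. Also, $g$, $g\zeta$, and $g\zeta^2$ lie in the span of $\kappa_{t_2},\ldots,\kappa_{t_6}$, and $g\phi$ lies in the span of $\kappa_{t_1},\ldots,\kappa_{t_6}$. The coefficients are at most $K_*$ in absolute value.

At $Y=t$, multiply the covariances of layers (A), (B), and (D) by $g(t)$. Give layer (C) of each cluster the covariance
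$$g(t)\big\{\Sigma_{\tau(t)}+\sigma\zeta(t)I_{S_2\cup S_3}+\sigma\theta\zeta(t)^2m(u_2u_2^\top+u_3u_3^\top)\big\},\tag{11}$$
where $I_{S_2\cup S_3}$ is the coordinate projection. Here $\tau(t)=\tau_1\phi(t)$ in cluster $j$ under $Q_j$, and $\tau(t)=0$ otherwise. At $t=y$ this is the example of Section A.4, so (1) holds.

We check the assumptions at every $t$.

*Assumptions 1 and 3.* Apart from the factor $g(t)$, the only variances that change are those of layer (C) on $S_2\cup S_3$. They are at most $K_*\sigma$, and their averages over $Y$ are at least $\sigma/K_*$. For large $b$, each such score is among the two leading Karhunen–Loève scores of its node. The earlier bounds therefore persist.

*Assumption 2.* Inside the braces in (11), the old covariances are unchanged and the variances only increase. The new covariances lie within $S_2$ or within $S_3$. They give entries of $R$ at most $\sigma\theta\zeta^2/(\sigma\zeta)^2=\theta/\sigma$. The factor $g$ divides $R$ by $g$.

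*Assumption 4.* The matrix added to $\Sigma_{\tau(t)}$ dominates $(1+\theta\zeta)^{-1}$ times its own diagonal. Thus $C^t\succeq(1-K_*\theta)I$, and the argument of Section A.4 applies.

*Assumption 5.* The Gaussian kernel is strictly positive definite. So there are $e_a\in\mathcal H_Y$ with $e_a(t_{a'})=\mathbf 1(a=a')$ and $\|e_a\|\le K_*$, which also gives density. Let $\pi_a$ be the mass of $t_a$. Then $\kappa_{t_a}=T(e_a/\pi_a)$, and Hölder's inequality in an eigenbasis of $T$ gives
$$\|T^{1-\beta}(e_a/\pi_a)\|\le\|\kappa_{t_a}\|^{1-\beta}\|e_a/\pi_a\|^\beta\le K_*\pi_a^{-\beta}.$$
Hence $g$, $g\zeta$, and $g\zeta^2$ have preimages under $T^\beta$ of norm at most $K_*$, and $g\phi$ has one of norm at most $K_*\mu^{-2}$. In $V^t_{ij}$, the first three functions have coefficients of Hilbert–Schmidt norm at most $K_*\sigma$. By (8), the coefficient of $g\phi$ has norm at most $\sigma\theta\mu^2$. The source condition therefore holds with constant $K_*\sigma\le c_4$.

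It remains to bound the divergence. The conditional laws agree at $t_2,\ldots,t_6$, where $\phi$ vanishes. At $t_0$, their divergence is at most $(4\theta\tau_1)^2\le1$.

At $t_1$, the covariance $\Sigma$ in (11) under $Q_0$ dominates $K_*^{-1}\sigma\theta m\,u_au_a^\top$ for $a=2,3$. Hence $u_a^\top\Sigma^{-1}u_a\le K_*/(\sigma\theta m)$, and (10) is at most $K_*\mu\tau_1/m=K_*\mu^2$. Altogether,
$$\mathrm{KL}(Q_j,Q_0)\le\pi_0+K_*\pi_1\mu^4\le K\delta_\rho^{2+1/\beta},$$
and (9) gives the claim. ∎

### A.6. Proof of Theorem 5(i)

Let $f(x)=\min(1,|x-1|)$. For a positive invertible $M$ with $M-I$ Hilbert–Schmidt, define $\psi(M)=\|f(M^{1/2})\|_{\rm HS}$. Note that $\psi(M)\le\|M-I\|_{\rm HS}$.

**Lemma 1.** In the notation of Section 4.3, let $M=G_{UU}^{-1/2}G'_{UU}G_{UU}^{-1/2}$. If $M-I$ is Hilbert–Schmidt and $\Phi_G(S'\mid S)<\infty$, then
$$|\Phi_{G'}(S'\mid S)^{1/2}-\Phi_G(S'\mid S)^{1/2}|\le6\psi(M).$$

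*Proof.* Let $Z$ be any invertible operator with $Z^*Z=G_{UU}^{-1}$. Then $Z\iota_i\Theta_{ii}^{-1/2}$ is an isometry onto $Z\Omega_i$, and likewise for $B$. Hence
$$\Phi_G(S'\mid S)=\|\Pi_{Z\Omega_i}\Pi_{Z\Omega_B}\|_{\rm HS}^2,\tag{12}$$
where $\Pi$ denotes orthogonal projection. Use $Z=G_{UU}^{-1/2}$ for $G$, and $M^{-1/2}Z$ for $G'$.

Let $\Pi$ and $\Pi'$ project onto a closed subspace and onto its image under $M^{-1/2}$. Then
$$(I-\Pi)\Pi'=(I-\Pi)(I-M^{1/2})\Pi',\qquad(I-\Pi')\Pi=(I-\Pi')(I-M^{-1/2})\Pi.$$
The singular values of these operators are at most $1$. They are also at most the corresponding singular values of $I-M^{1/2}$ and $I-M^{-1/2}$. Since $f(1/x)\le2f(x)$, we get $\|\Pi-\Pi'\|_{\rm HS}\le3\psi(M)$. Apply this to both projections in (12). ∎

Take $\delta=(\alpha\rho/k)^2$, where $\alpha$ is a small constant. Below, $c$ and $K$ do not depend on $\alpha$.

The window has probability at least $(\delta/c_4)^{q/s}$. By the Chernoff bound, except with probability $1/(2p)$ it contains
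$$\nu\ge K_1\rho^{-2}(\log p+\rho^{-28})$$
subjects. Here $K_1$ can be made as large as we wish, depending on $\alpha$, by enlarging the constant in the theorem.

Condition on the $Y^r$, label these subjects $1,\ldots,\nu$, and write $V^r=V^{Y^r}$. Put
$$W=\nu^{-1}\sum_rV^r+\delta I,\qquad D=\operatorname{diag}(W_{ll}),\qquad\overline C=D^{-1/2}WD^{-1/2}.$$
Throughout, $U$ is a set of at most $2k+1$ nodes.

*Step 1: bias.* We have $\|V^r_{ll}-W_{ll}\|\le3\delta$ and $W_{ll}\succeq\delta I$. Thus $\|W_{ll}^{-1}V_{ll}^r\|\le4$ and $V^r_{ll}\preceq4W_{ll}$.

For $i\ne j$, let $L$ and $R$ be as in Section A.2, and let $\overline L$ be the map $B\mapsto W_{ii}BW_{jj}$. Then $\|\overline L-L\|\le K\delta$. The operator $B^r=\overline L^{-1}V_{ij}^r-R$ satisfies
$$\|B^r\|_{\rm HS}\le17c_1,\qquad\|\overline LB^r\|_{\rm HS}=\|V^r_{ij}-V_{ij}+(L-\overline L)R\|_{\rm HS}\le K\delta.$$
By the Cauchy–Schwarz inequality, $\|\overline L^{1/2}B^r\|_{\rm HS}\le K\delta^{1/2}$. Consequently,
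$$\|\overline L^{-1/2}V_{ij}^r-C_{ij}\|_{\rm HS}=\|\overline L^{1/2}B^r+(\overline L^{1/2}-L^{1/2})R\|_{\rm HS}\le K\delta^{1/2}.\tag{13}$$

Averaging over $r$ gives $\|\overline C_{UU}-C_{UU}\|_{\rm HS}\le K\alpha\rho$. By (12), $\Phi_W=\Phi_{\overline C}$. Lemma 1 therefore yields
$$|\Phi_W^{1/2}-\Phi_C^{1/2}|\le K\alpha\rho.\tag{14}$$
For small $\alpha$ we also have $\overline C_{UU}\succeq(2\Lambda)^{-1}I$. By (13) and the diagonal bound, $\|(D^{-1/2}V^rD^{-1/2})_{UU}-\overline C_{UU}\|\le4$. Hence
$$V^r_{UU}\preceq(1+8\Lambda)W_{UU}.\tag{15}$$

*Step 2: fluctuation.* Write
$$\widehat M_U=W_{UU}^{-1/2}\widehat W_{UU}W_{UU}^{-1/2}=ZZ^*+\delta W_{UU}^{-1},$$
where $Z$ has the independent columns $\nu^{-1/2}W_{UU}^{-1/2}X_U^r$. By (15), $Z$ is a Gaussian element of the space of Hilbert–Schmidt operators, and its covariance has norm at most $K/\nu$.

Araki and Yamagami (1981) proved that $\||A|-|A'|\|_{\rm HS}\le\sqrt2\|A-A'\|_{\rm HS}$ for bounded operators. Apply this to $A=[Z,\ \delta^{1/2}W_{UU}^{-1/2}]^*$, for which $|A|=\widehat M_U^{1/2}$. Together with Mirsky's inequality for $\widehat M_U^{1/2}-I$, it shows that $\psi(\widehat M_U)$ is a $\sqrt2$-Lipschitz function of $Z$. Gaussian concentration gives
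$$\Pr\{\psi(\widehat M_U)>E\psi(\widehat M_U)+x\}\le\exp(-c\nu x^2).$$

Moreover, $E\|W_{UU}^{-1/2}X^r_U\|^4\le3(3kM_0/\delta)^2$ and $k\le K\rho^{-4}$. So
$$E\psi(\widehat M_U)\le E\|\widehat M_U-I\|_{\rm HS}\le Kk\delta^{-1}\nu^{-1/2}\le K\alpha^{-2}\rho^{-14}\nu^{-1/2}\le\alpha\rho.$$

Let $N_i$ be the true neighborhood of $i$. There are at most $p^{1+e}$ ways to choose $i$ and a set $U$ that consists of $\{i\}\cup N_i$ and $e\le k$ further nodes. Take $x=\alpha\rho(1+e)^{1/2}$ and apply a union bound. Except with probability $1/(2p)$, all these sets satisfy
$$\psi(\widehat M_U)\le2\alpha\rho(1+e)^{1/2}.\tag{16}$$

*Step 3: comparison.* Let $S=N_i$, and let $S'\ne S$ have size at most $k$. Put $e_+=|S'\setminus S|$ and $e_-=|S\setminus S'|$.

The set $U=\{i\}\cup S\cup S'$ contains every neighbor of $i$. Hence row $i$ of $C_{UU}^{-1}$ equals $P_{iU}$. Since $\|C_{UU}^{-1}\|\le\Lambda$,
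$$\Phi_C(S'\mid S)=0,\qquad\Phi_C(S\mid S')\ge e_-\rho^2/\Lambda^2=4\xi e_-.$$
By (14), (16), and Lemma 1,
$$\Phi_{\widehat W}(S'\mid S)\le K\alpha^2\rho^2(1+e_+),\qquad\Phi_{\widehat W}(S\mid S')\ge2\xi e_--K\alpha^2\rho^2(1+e_+).$$
Since $|S'|-|S|=e_+-e_-$, the margin by which $S$ beats $S'$ is at least
$$\xi(e_++e_-)-2K\alpha^2\rho^2(1+e_+).$$
This is positive for small $\alpha$, because $e_++e_-\ge1$. Every true neighborhood is therefore selected. ∎

## References

Araki H, and Yamagami S (1981), "An Inequality for Hilbert-Schmidt Norm," *Communications in Mathematical Physics*, 81, 89–96.

Bhatia R (1997), *Matrix Analysis*, New York: Springer.

Cai TT, Liu W, and Luo X (2011), "A Constrained ℓ1 Minimization Approach to Sparse Precision Matrix Estimation," *Journal of the American Statistical Association*, 106, 594–607.

Kelner J, Koehler F, Meka R, and Moitra A (2020), "Learning Some Popular Gaussian Graphical Models Without Condition Number Bounds," *Advances in Neural Information Processing Systems*, 33.

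Lauritzen SL (1996), *Graphical Models*, Oxford: Clarendon Press.

Lee K-Y, Ji D, Li L, Constable T, and Zhao H (2023), "Conditional Functional Graphical Models," *Journal of the American Statistical Association*, 118, 257–271.

Li G, Yan Y, and Zhang R (2026), "Functional Exponential-Family Graphical Models: Estimation, Structure Recovery, and Minimax Optimality," arXiv no. 2612.31809.

Mapelli A, Carini L, Ieva F, and Sommariva S (2026), "A Neighbour Selection Approach for Identifying Differential Networks in Conditional Functional Graphical Models," arXiv no. 2601.02292.

Misra S, Vuffray M, and Lokhov AY (2020), "Information Theoretic Optimal Learning of Gaussian Graphical Models," *Conference on Learning Theory*; arXiv no. 1703.04886.

Pinelis I (1994), "Optimum Bounds for the Distributions of Martingales in Banach Spaces," *The Annals of Probability*, 22, 1679–1706.

Qiao X, Guo S, and James GM (2019), "Functional Graphical Models," *Journal of the American Statistical Association*, 114, 211–222.

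Rosenbaum M, and Tsybakov AB (2010), "Sparse Recovery Under Matrix Uncertainty," *The Annals of Statistics*, 38, 2620–2651.

Rudi A, Canas GD, and Rosasco L (2013), "On the Sample Complexity of Subspace Learning," *Advances in Neural Information Processing Systems*, 26.

Waghmare KG, Masak T, and Panaretos VM (2025), "The Functional Graphical Lasso," arXiv no. 2306.02347.

Wang W, Wainwright MJ, and Ramchandran K (2010), "Information-Theoretic Bounds on Model Selection for Gaussian Markov Random Fields," *IEEE International Symposium on Information Theory*.

Zhang J, Xu S, Lee K-Y, Zwang TJ, Holbrook AJ, and Li L (2026), "Conditional Graphical Modeling of Multivariate Cox Processes," arXiv no. 2612.26877.

Zhao B, Zhai PS, Wang YS, and Kolar M (2024), "High-Dimensional Functional Graphical Model Structure Learning via Neighborhood Selection Approach," arXiv no. 2105.02487.
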